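\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Rate Conditions and Maximal Safe Sets for Decoupled
Time-Varying Control Barrier Functions of Equivariant Systems}
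\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an equivariant system, a suitable time-invariant Control Barrier
Function (CBF) can be moved along the symmetry and shifted by an offset,
as long as both happen slowly enough. The known bound on these rates is
only sufficient. This article replaces it by a direction-dependent
condition that is necessary and sufficient for certifying a prescribed
class of time-variations. It then determines what the best
time-invariant function achieves when the input set is compact. First,
consider autonomous relative dynamics, bounded offsets and a monotone
rate condition of norm-like growth. If inputs and symmetry together move
the state in all directions, one Lipschitz function describes exactly
the states from which some causal controller keeps the constraint. For
convex velocity sets, it yields CBFs in the upper Dini sense. In general,
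CBFs in the usual lower Dini sense are obtained with arbitrarily small
losses in margin and rate. Second, consider distance constraints and
translation-equivariant systems whose remaining states are periodic and
controllable in bounded time. The threshold for the rate of the offset is
then the signed distance from the velocity of the constraint to the set
of long-run average velocities of the system. The decoupled design comes
within $\eps$ of this threshold with offset and margin of order $1/\eps$.
For bounded constraint sets, neither the threshold nor, in general, this
order can be improved, even with full knowledge of the future.
\end{abstract}

\begin{IEEEkeywords}
Control Barrier Functions, Time-Varying Constraints, Equivariance,
Converse Theorems, Input Constraints.
\end{IEEEkeywords}

\section{Introduction}

A controller that keeps a vehicle close to a moving target, or away from
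a moving obstacle, rarely knows how the constraint will evolve. With
bounded inputs, it cannot follow every motion. One therefore wants to
know before operation which time-variations can be tolerated, and from
which states.

Control Barrier Functions (CBF)~\cite{Ames} address such questions
through a pointwise inequality. Wiltz and Dimarogonas proposed to
generate time-varying CBFs from a single time-invariant function $b$,
first by adding an offset~\cite{WD24,WDuniform} and then, for equivariant
dynamics~\cite{WD}, in the form
\begin{align}\label{eq:B}
B(t,x)=b\big(D(x;\bm p(t))\big)+\bm\lambda(t),
\end{align}
where $D(\cdot;p)$ is a symmetry of the system. Their main
result~\cite[Thms.~4 and~5]{WD} states that $B$ is a time-varying CBF if
$b$ is a shiftable CBF and
\begin{align}\label{eq:WD}
\ell_b\ell_D\|\dot{\bm p}(t)\|-\dot{\bm\lambda}(t)
\le\alpha_p(\bm\lambda(t)).
\end{align}
Here $\ell_b,\ell_D$ are Lipschitz constants, and $\alpha_p$ is a convex
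or concave class~$\calK$ function bounding the ascent rate of $b$ from
below. This condition treats all directions alike and presupposes a
suitable $b$. It leaves open whether the form~\eqref{eq:B} loses safe
states, and how fast a constraint may vary if $b$ is chosen well.

In this article, we replace~\eqref{eq:WD} by rate laws
\begin{align*}
\dot{\bm\lambda}(t)\ge\rho\big(\bm\lambda(t),\bm w(t)\big),
\end{align*}
where $\bm w$ is the velocity of the constraint.
Theorem~\ref{thm:exact} characterizes the laws that a given $b$
certifies. The two principal results concern compact input sets and
optimize over $b$. Theorem~\ref{thm:max} is a converse theorem: the
maximal safe set over all causal controllers has the form $\{B\ge0\}$
with a Lipschitz $b$. It requires autonomous relative dynamics, bounded
offsets, a monotone law of norm-like growth, and first-order
controllability up to the symmetry. The CBF inequality holds exactly in
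the upper Dini sense for convex velocity sets, and with arbitrarily small
losses in general. Theorem~\ref{thm:fast} also optimizes over the law.
For translated distance constraints and periodic, uniformly controllable
remaining states, it reaches an explicit limiting law up to $\eps$ with
offset and margin of order $1/\eps$. For bounded constraint sets the law
is optimal, and an example shows that the order is too.

Exact tangency conditions for one given moving set are
classical~\cite{Aubin}; see~\cite{Alaoui} for a recent treatment
and~\cite{Gadginmath} for a smooth function with a shrinking offset.
Theorem~\ref{thm:exact} is an elementary result of this kind. Our
description of the maximal safe set uses the stable sets of differential
game theory~\cite{KS,Cardaliaguet} in relative coordinates, which also
underlie the tracking bounds of~\cite{FaSTrack}. Closest to
Theorem~\ref{thm:max} are Gr\"une's gain-preserving Lyapunov
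functions~\cite{Gruene,GrueneCDC}, whose epigraphs are identified with
invariance kernels in~\cite{GrueneSP}. Those functions can be
discontinuous, and continuity is obtained by relaxing the gains. Here,
motion along the symmetry gives a Lipschitz bound on the infinite horizon
without any relaxation or discounting. Theorem~\ref{thm:fast} relies on
Burago's idea of cutting and rearranging paths in periodic
media~\cite{Burago}, which was carried over to Hamilton--Jacobi equations
in~\cite{TranYu}.

\emph{Notation:} Boldface letters are functions of time. We write $\bbB$
for the closed Euclidean unit ball, $\co$ for the convex hull, and
$s^+=\max\{s,0\}$. Class~$\calK$ functions (on $\R_{\ge0}$) and extended
class~$\calK_e$ functions (on $\R$) are continuous, strictly increasing
and zero at zero. The lower Dini derivative is
$db(z;v)=\liminf_{s\downarrow0}(b(z+sv)-b(z))/s$. The upper one,
$\bar db(z;v)$, is defined with $\limsup$.

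\section{Background}

We study the system
\begin{align}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\calU\subseteq\R^m,
\end{align}
where $f$ is continuous and, uniformly in $u$, Lipschitz in $x$ with
constant $\ell_f>0$.

\subsection{Equivariances}

Let $D:\R^n\times\R^q\to\R^n$ be differentiable, with $D(\cdot;p)$ a
diffeomorphism for each $p\in\calP\subseteq\R^q$. The parameter obeys
\begin{align}\label{eq:frame}
\dot p=a(p)+E(p)w,\qquad w\in\R^k,
\end{align}
where $a$ and $E$ are Lipschitz and $\calP$ is invariant
under~\eqref{eq:frame}.

\begin{definition}[Equivariance]\label{def:equiv}
System~\eqref{eq:sys} is \emph{equivariant} if, for all $x\in\R^n$ and
$p\in\calP$,
\begin{align*}
\tfrac{\partial D}{\partial x}(x;p)f(x,\calU)
+\tfrac{\partial D}{\partial p}(x;p)a(p)=f(D(x;p),\calU).
\end{align*}
\end{definition}

Equivariance is assumed throughout. The setting of~\cite{WD} is covered
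by $a=0$, $E=I$, $w=\dot p$. The drift $a$, in the spirit of group-affine
systems~\cite{Barrau}, also admits every linear system $\dot x=A_0x+B_0u$
with $D=x-p$ and $a(p)=A_0p$. For $z=D(x;p)$, put
$X(z,p)=\frac{\partial D}{\partial p}(x;p)E(p)$.
Along~\eqref{eq:frame}, we then have
\begin{align}\label{eq:relative}
\tfrac{\partial D}{\partial x}f(x,\calU)
+\tfrac{\partial D}{\partial p}\dot p=f(z,\calU)+X(z,p)w.
\end{align}

\begin{definition}[Variation]
A \emph{variation} on $[0,t_f)$, $0<t_f\le\infty$, is a triple
$(\bm p,\bm w,\bm\lambda)$ as follows. The function $\bm w$ is measurable
and locally bounded. The path $\bm p$ in $\calP$ is locally Lipschitz,
and its right derivative exists and satisfies~\eqref{eq:frame} at every
time. The offset $\bm\lambda\ge0$ is right differentiable and is the sum
of a locally Lipschitz function and a nondecreasing step function. Dots
on $\bm p$ and $\bm\lambda$ denote right derivatives.
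\end{definition}

\subsection{CBFs in the Dini Sense}

\begin{definition}[Time-Varying CBF]
The function $B$ in~\eqref{eq:B}, with $b$ locally Lipschitz, is a
\emph{time-varying CBF} on a set $\calD\subseteq[0,t_f)\times\R^n$
containing $\{B\ge0\}$ if some extended class~$\calK_e$ function $\beta$
satisfies
\begin{align}\label{eq:cbf}
\sup_{u\in\calU}dB(t,x;1,f(x,u))\ge-\beta(B(t,x))\quad\text{on }\calD.
\end{align}
We add \emph{in the upper sense} if $d$ is replaced by $\bar d$.
\end{definition}

Inequality~\eqref{eq:cbf} is the one used in~\cite{WD}. We let the domain
depend on time because the proofs there establish~\eqref{eq:cbf} on a
domain that moves with $\bm p$. We do not require compact safe sets.
Following~\cite{WD24}, $b$ is a \emph{$\Lambda$-shiftable CBF} if
$\sup_udb(z;f(z,u))\ge-\alpha(b(z))$ on $\{b\ge-\Lambda\}$ for an
extended class~$\calK_e$ function $\alpha$.

\subsection{Auxiliary Results}

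\begin{lemma}[Viability theorem {\cite[Ch.~3]{Aubin}}]\label{lem:viab}
Let $\calS$ be a locally compact subset of a Euclidean space. Let $G$ be
an upper semicontinuous map on $\calS$ with nonempty compact convex
values, such that $G(y)$ meets the contingent cone of $\calS$ at every
$y\in\calS$. Then each point of $\calS$ starts a solution of
$\dot y\in G(y)$ in $\calS$ that either exists for all times, or exists on
a bounded interval $[0,t^*)$ and has no limit in $\calS$ at $t^*$.
\end{lemma}

We also use the following standard facts~\cite{Aubin}. If such a map $G$
is defined everywhere and grows at most linearly, then all solutions
extend to $\R_{\ge0}$, and those starting in a compact set form a compact
set under locally uniform convergence. By Filippov's lemma, solutions of
a parameterized inclusion are generated by measurable parameters.

\begin{lemma}[Stromquist and Woodall~\cite{SW}]\label{lem:SW}
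Given $l$ non-atomic Borel probability measures on a compact interval and
$\gamma\in[0,1]$, there is a union of at most $l$ subintervals that has
measure $\gamma$ in each of them.
\end{lemma}

\section{Main Results}

Fix $\Lambda\in(0,\infty]$. We describe classes of variations by a scalar
differential inequality.

\begin{definition}[Rate Law]
A \emph{rate law} is a continuous function
$\rho:\R_{\ge0}\times\R^k\to\R$ with $\rho(0,w)\ge0$ and
$|\rho(\mu,w)-\rho(\mu',w)|\le\omega(|\mu-\mu'|)$ for all $\mu,\mu',w$
and some class~$\calK$ function $\omega$. A variation is
\emph{admissible} if
\begin{align*}
\bm\lambda(t)<\Lambda,\qquad
\dot{\bm\lambda}(t)\ge\rho(\bm\lambda(t),\bm w(t))
\qquad\forall t\in[0,t_f).
\end{align*}
\end{definition}

For finite $\Lambda$, condition~\eqref{eq:WD} corresponds to the law
\begin{align}\label{eq:WDlaw}
\rho(\mu,w)=\ell\|w\|-\alpha_p(\min\{\mu,\Lambda\})
\end{align}
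with $\ell=\ell_b\ell_D$. We first fix both $b$ and $\rho$, then optimize
over $b$, and finally over both.

\subsection{An Exact Rate Condition}

A locally Lipschitz function $b:\R^n\to\R_{\le0}$ \emph{supports} $\rho$
if
\begin{align}\label{eq:support}
\sup_{u\in\calU}db\big(z;f(z,u)+X(z,p)w\big)\ge-\rho(-b(z),w)
\end{align}
for all $z$ with $b(z)>-\Lambda$, all $p\in\calP$ and all $w\in\R^k$.
Support in the upper sense is defined with $\bar d$. For functions that
are bounded above, $b\le0$ is only a normalization, since a constant can
be moved from $b$ to $\bm\lambda$.

\begin{theorem}\label{thm:exact}
Let $b:\R^n\to\R_{\le0}$ be locally Lipschitz and $\rho$ a rate law. Then
$B$ is a time-varying CBF on $\{B\ge0\}$ for every admissible variation
if and only if $b$ supports $\rho$.

Suppose that this holds, that $\Lambda<\infty$, and that
$\rho(\cdot,w)+\alpha_0$ is nonincreasing on $[0,\Lambda]$ for some
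class~$\calK$ function $\alpha_0$ and all $w$. Then $B$ is a time-varying
CBF on $\{(t,x)\,|\,b(D(x;\bm p(t)))>-\Lambda\}$. Both statements also
hold in the upper sense.
\end{theorem}

\begin{proof}
Write $z=D(x;\bm p(t))$ and omit the time argument. Since $D$ is
differentiable,
\begin{align*}
D(x+sv;\bm p(t+s))=z+s\big(\tfrac{\partial D}{\partial x}v
+\tfrac{\partial D}{\partial p}\dot{\bm p}\big)+o(s).
\end{align*}
The remainder does not affect the Dini derivatives of the locally
Lipschitz function $b$. Hence~\eqref{eq:relative} gives
\begin{multline}\label{eq:identity}
\sup_udB(t,x;1,f(x,u))\\
=\sup_udb\big(z;f(z,u)+X(z,\bm p)\bm w\big)+\dot{\bm\lambda},
\end{multline}
and likewise for $\bar d$.

Let $b$ support $\rho$ and let $b(z)>-\Lambda$. As $-b(z)=\bm\lambda-B$,
the right-hand side of~\eqref{eq:identity} is at least
$\rho(\bm\lambda,\bm w)-\rho(\bm\lambda-B,\bm w)$. For $B\ge0$, this is
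at least $-\omega(B)$, so we take $\beta=\omega$ on $\R_{\ge0}$. For
$B<0$, the additional hypothesis bounds it from below by
$\alpha_0(\bm\lambda-B)-\alpha_0(\bm\lambda)$, and we take
\begin{align*}
\beta(s)=\max_{\mu\in[0,\Lambda]}\{\alpha_0(\mu)-\alpha_0(\mu-s)\},
\qquad s\le0.
\end{align*}
This function is continuous and vanishes at zero. It is strictly
increasing, being an attained maximum of strictly increasing functions.

Conversely, take $z,p,w$ as in~\eqref{eq:support}. Let $\bm w\equiv w$ and
$\bm p(0)=p$, and let $\bm\lambda$ solve
$\dot\lambda=\rho(\lambda^+,w)$ with $\bm\lambda(0)=-b(z)$. Then
$\bm\lambda\ge0$ because $\rho(0,w)\ge0$, so the variation is admissible
on a short interval. For the state $x$ with $D(x;p)=z$, we have
$B(0,x)=0$. Now~\eqref{eq:cbf} and~\eqref{eq:identity}
give~\eqref{eq:support}.
\end{proof}

The same computation yields the theorems of~\cite{WD} without their
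convexity or concavity hypothesis.

\begin{corollary}\label{cor:WD}
Let $a=0$, $E=I$, $\Lambda<\infty$ and
$\|\partial D/\partial p\|\le\ell_D$; the set $\calP$ need not be
invariant. Let $b$ be a $\Lambda$-shiftable CBF with function $\alpha$,
which is $\ell_b$-Lipschitz near each point of $\{b\ge-\Lambda\}$. If a
variation satisfies $\bm\lambda\le\Lambda$ and
\begin{align*}
\ell_b\ell_D\|\dot{\bm p}\|-\dot{\bm\lambda}\le-\alpha(-\bm\lambda),
\end{align*}
then $B$ is a time-varying CBF on
$\{(t,x)\,|\,b(D(x;\bm p(t)))\ge-\Lambda\}$.
\end{corollary}

\begin{proof}
Identity~\eqref{eq:identity} uses neither $b\le0$ nor the invariance of
$\calP$. Its right-hand side is at least
\begin{align*}
-\alpha(b(z))-\ell_b\ell_D\|\dot{\bm p}\|+\dot{\bm\lambda}
\ge-\alpha(B-\bm\lambda)+\alpha(-\bm\lambda).
\end{align*}
Take $\beta(s)=\max_{\mu\in[0,\Lambda]}\{\alpha(s-\mu)-\alpha(-\mu)\}$,
which is of extended class~$\calK_e$ for the same reason as above.
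\end{proof}

Since~\cite{WD} requires $\alpha_p(\mu)\le-\alpha(-\mu)$,
condition~\eqref{eq:WD} implies the condition of the corollary.

\subsection{The Maximal Safe Set for a Given Rate Law}

We now ask from which states the constraint
\begin{align}\label{eq:constraint}
h\big(D(\bm x(t);\bm p(t))\big)+\bm\lambda(t)\ge0
\qquad\forall t\in[0,t_f)
\end{align}
can be kept against all admissible variations, by any method.

\begin{assumption}\label{ass:basic}
The set $\calU$ is compact, $h$ is $\ell_h$-Lipschitz, $D$ is
continuously differentiable, and $X(z,p)=X(z)$. The rate law $\rho$ is
nonincreasing in $\mu$. There are a norm $N$ on $\R^k$ and constants
$A,\ell_X\ge0$ such that, for all $\mu,w,y,z$,
\begin{align*}
|\rho(\mu,w)-N(w)|&\le A,\\
\|(X(z)-X(y))w\|&\le\ell_XN(w)\|z-y\|.
\end{align*}
\end{assumption}

The conditions on $X$ hold for translations, and for planar rigid motions
if $w$ is the body velocity. The law~\eqref{eq:WDlaw} with $\ell>0$
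satisfies the conditions on $\rho$.

From now on, a \emph{trajectory} is a solution of
$\dot x\in F(x):=\co f(x,\calU)$. If the sets $f(x,\calU)$ are convex,
these are the solutions of~\eqref{eq:sys} for measurable inputs.
Otherwise, they form a larger class. The CBF conditions~\eqref{eq:cbf}
and~\eqref{eq:support} always refer to the original inputs.
By~\eqref{eq:relative} and the implicit function theorem, $\bm x$ is a
trajectory if and only if $\bm z=D(\bm x;\bm p)$ solves
\begin{align}\label{eq:z}
\dot z\in F(z)+X(z)w
\end{align}
with $w=\bm w(t)$.

\begin{definition}[Safe Triple]
Let $(x_0,p_0,\lambda_0)\in\R^n\times\calP\times[0,\Lambda)$. A
\emph{causal controller} assigns a trajectory on $[0,t_f)$ from $x_0$ to
every admissible variation with $\bm p(0)=p_0$ and
$\bm\lambda(0)=\lambda_0$. Variations that agree on an interval $[0,s)$
must receive trajectories that agree there. The triple is \emph{safe} if
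some causal controller satisfies~\eqref{eq:constraint} for all these
variations.
\end{definition}

Such a controller may use the whole past and the current velocity of the
constraint. Let $\phi_w(t,\mu)$ be the solution of $\dot\mu=\rho(\mu,w)$
from $\mu\ge0$ for constant $w$. Under Assumption~\ref{ass:basic}, it is
unique, global, nonnegative and monotone in $t$. It is also nondecreasing
and $1$-Lipschitz in $\mu$.

Following~\cite{KS}, call $\calS\subseteq\R^n\times[0,\Lambda)$
\emph{stable} if, for each $(z,\mu)\in\calS$ and each constant $w$, some
solution $\bm z$ of~\eqref{eq:z} from $z$ satisfies
$(\bm z(t),\phi_w(t,\mu))\in\calS$ as long as $\phi_w(t,\mu)<\Lambda$.
Put
\begin{align*}
\calH=\{(z,\mu)\in\R^n\times[0,\Lambda)\,|\,h(z)+\mu\ge0\}.
\end{align*}

\begin{proposition}\label{prop:kernel}
Under Assumption~\ref{ass:basic}, there is an upper semicontinuous
function $b^*:\R^n\to[-\Lambda,0]$ such that
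\begin{align*}
\calS^*=\{(z,\mu)\in\R^n\times[0,\Lambda)\,|\,b^*(z)+\mu\ge0\}
\end{align*}
is the largest stable subset of $\calH$. A triple $(x,p,\lambda)$ is safe
if and only if $b^*(D(x;p))+\lambda\ge0$.
\end{proposition}

\begin{proof}
The union $\calS^*$ of all stable subsets of $\calH$ is stable. Its
closure in $\R^n\times[0,\Lambda)$ is a stable subset of $\calH$, by
compactness of the solutions of~\eqref{eq:z} and continuity of $\phi_w$.
So is the set of all $(z,\mu')$ with $\mu\le\mu'<\Lambda$ for some
$(z,\mu)\in\calS^*$, since $\phi_w$ preserves order. Both sets therefore
equal $\calS^*$. This gives the stated form, with
$b^*(z)=-\min\{\mu\,|\,(z,\mu)\in\calS^*\}$, and $b^*(z)=-\Lambda$ if
there is no such $\mu$.

\emph{Necessity.} Let $\calS\subseteq\calH$ consist of the pairs
$(D(x;p),\lambda)$ that come from safe triples. Fix a safe triple, a
controller witnessing this, and a constant $w$. Let $\bm x$ be the
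response to the variation $\bm w\equiv w$,
$\bm\lambda=\phi_w(\cdot,\lambda)$, taken as long as
$\bm\lambda<\Lambda$. For any time $s$ in this interval, every admissible
variation from $(\bm p(s),\bm\lambda(s))$ can be appended to the part on
$[0,s)$. By causality and continuity, all responses pass through
$\bm x(s)$. Their tails form a causal controller, so
$(\bm x(s),\bm p(s),\bm\lambda(s))$ is safe. Thus $\calS$ is stable, and
$\calS\subseteq\calS^*$.

\emph{Sufficiency.} Let $(D(x;p),\lambda)\in\calS^*$. For each point of
$\calS^*$ and each $w$, fix one solution as in the definition of
stability. Given an admissible variation and an integer $j\ge1$, define
$\bm w_j$ on $[i/j,(i+1)/j)$ as the mean of $\bm w$ over the preceding
interval, and as zero for $i=0$. Let $\bm p_j$ and $\bm\mu_j$
solve~\eqref{eq:frame} and $\dot\mu=\rho(\mu,w)$ with input $\bm w_j$,
starting from $p$ and $\lambda$. Concatenating the fixed solutions gives
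a trajectory $\bm x_j$ from $x$ with
$(D(\bm x_j;\bm p_j),\bm\mu_j)\in\calS^*$ until $\bm\mu_j$ first reaches
$\Lambda$. After that time, apply a fixed constant input. This defines a
causal controller for each $j$.

The trajectories from $x$ on a given interval form a compact metrizable
space. By Tychonoff's theorem, our sequence of controllers has a cluster
point in the product of these spaces over all variations. The cluster
point is causal, because causality is a closed condition.

Fix a variation and $t<t_f$. The $\bm w_j$ are uniformly bounded on
$[0,t]$ and converge to $\bm w$ in $L^1[0,t]$, so
$\bm p_j(t)\to\bm p(t)$. Since $\rho$ is nonincreasing in $\mu$ and
$\bm\lambda$ only jumps upwards,
\begin{align*}
\sup_{[0,t]}(\bm\mu_j-\bm\lambda)^+
\le\int_0^t|\rho(\bm\lambda,\bm w_j)-\rho(\bm\lambda,\bm w)|\,ds\to0.
\end{align*}
As $\bm\lambda$ attains its maximum on $[0,t]$, we have
$\bm\mu_j<\Lambda$ on $[0,t]$ for large $j$. Hence
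$h(D(\bm x_j(t);\bm p_j(t)))+\bm\mu_j(t)\ge0$. The cluster point assigns
to this variation a subsequential limit of the $\bm x_j$, which therefore
satisfies~\eqref{eq:constraint} at time $t$.
\end{proof}

The maximal safe set thus has the decoupled form, but $b^*$ can be
discontinuous. The next lemma regularizes it by an inf-convolution, a
device familiar from control Lyapunov functions~\cite{CLSS}. A
logarithmic kernel keeps the loss in rate small even where $b^*$ jumps.

\begin{lemma}\label{lem:reg}
Let Assumption~\ref{ass:basic} hold. Suppose that $b^*$ is finite and
that $|b^*(z)-b^*(y)|\le\Delta$ whenever $\|z-y\|\le r$, where
$r,\Delta>0$. Then for every $\eta>0$ there is a Lipschitz function $b$
with $b^*-\Delta\le b\le b^*$ that supports the law
\begin{align*}
\rho\big((\mu-2\Delta)^+,w\big)+\eta\big(\ell_f+\ell_XN(w)\big).
\end{align*}
\end{lemma}

\begin{proof}
Let $V=-b^*$ and $\kappa(e)=\frac\eta2\ln(1+\|e\|^2/r_0^2)$, with $r_0>0$
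so small that $\kappa(e)>\Delta$ for $\|e\|\ge r/2$. The gradient of
$\kappa$ is bounded, and $\|\nabla\kappa(e)\|\,\|e\|\le\eta$. Define
\begin{align*}
W(z)=\min_{\|y-z\|\le r}\{V(y)+\kappa(z-y)\},\qquad b=-W-\Delta.
\end{align*}
The minimum exists by lower semicontinuity. From $V-\Delta\le W\le V$ we
get the bounds on $b$. A minimizer $y$ has $\kappa(z-y)\le\Delta$, hence
$\|z-y\|<r/2$. For $\|z'-z\|\le r/2$, it follows that
\begin{align*}
W(z')\le W(z)+\kappa(z'-y)-\kappa(z-y).
\end{align*}
Therefore $b$ is Lipschitz, and $\zeta=\nabla\kappa(z-y)$ satisfies
\begin{align}\label{eq:subgrad}
db(z;v)\ge-\zeta^Tv\qquad\forall v\in\R^n.
\end{align}

Let $b(z)>-\Lambda$ and fix $w$. Then $V(y)\le W(z)<\Lambda$, so
stability gives a solution $\bm y$ of~\eqref{eq:z} from $y$ with
$V(\bm y(t))\le V(y)+t\rho(V(y),w)+o(t)$. Since $y$ is an interior
minimizer,
\begin{align*}
V(\bm y(t))-V(y)&\ge\zeta^T(\bm y(t)-y)+o(t)\\
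&\ge t\min_{u\in\calU}\zeta^T(f(y,u)+X(y)w)+o(t).
\end{align*}
Hence $\zeta^T(f(y,u)+X(y)w)\le\rho(V(y),w)$ for some $u\in\calU$. Using
$\|\zeta\|\,\|z-y\|\le\eta$, we obtain
\begin{align*}
\zeta^T(f(z,u)+X(z)w)\le\rho(V(y),w)+\eta(\ell_f+\ell_XN(w)).
\end{align*}
Finally, $V(y)\ge V(z)-\Delta\ge-b(z)-2\Delta$ and $V(y)\ge0$. The claim
follows from~\eqref{eq:subgrad} and the monotonicity of $\rho$.
\end{proof}

For $b^*$ itself to be regular, the inputs only need to supply the
directions that the symmetry does not.

\begin{assumption}\label{ass:petrov}
There are $\delta,\bar w>0$ such that
\begin{align*}
\delta\bbB\subseteq F(z)+\{X(z)w\,|\,N(w)\le\bar w\}
\quad\text{if }h(z)>-\Lambda.
\end{align*}
\end{assumption}

This is Petrov's controllability condition~\cite[Ch.~IV]{BCD}, taken
modulo the symmetry. It holds regardless of the inputs if
$\{h\ge-\Lambda\}$ is compact and $X$ has full row rank there. The rank
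condition is met by all linear systems with $D=x-p$, $E=I$, and by
unicycles and bicycles under rigid motions.

\begin{theorem}\label{thm:max}
Let Assumptions~\ref{ass:basic} and~\ref{ass:petrov} hold, and let
$\Lambda<\infty$. The function $b^*$, which describes exactly the safe
triples, has the following properties.
\begin{enumerate}
\item[(a)] It is Lipschitz with constant
\begin{align*}
\ell^*=e^{\ell_X\Lambda}\max\{\ell_h,(A+\bar w)/\delta\}.
\end{align*}
\item[(b)] If the sets $f(x,\calU)$ are convex, then $b^*$ supports
$\rho$ in the upper sense.
\item[(c)] For every $\eps>0$, and without convexity, some Lipschitz $b$
with $b^*-\eps\le b\le b^*$ supports $\rho(\mu,w)+\eps(1+N(w))$.
\item[(d)] Every $b\le\max\{h,-\Lambda\}$ that supports $\rho$, in either
sense, satisfies $b\le b^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=-b^*$. We prove (a) in the first two steps.

\emph{Step 1: Estimate along the symmetry.} We claim that, if
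$\dot{\bm y}=X(\bm y)\bm w$ with $\bm w$ bounded and measurable, then
\begin{align}\label{eq:orbit}
V(\bm y(t))\le V(\bm y(0))+\int_0^tN(\bm w(s))\,ds.
\end{align}
Let first $\bm w\equiv w$. As $V\le\Lambda$, we may assume that the
right-hand side is less than $\Lambda$. Apply the stability of $\calS^*$
at $(\bm y(0),V(\bm y(0)))$ with the velocity $jw$. For large $j$, this
gives a solution $\bm z_j$ with
\begin{align*}
V(\bm z_j(t/j))\le V(\bm y(0))+tN(w)+At/j.
\end{align*}
The curves $s\mapsto\bm z_j(s/j)$ solve $\dot z\in F(z)/j+X(z)w$, and by
Gronwall's lemma they converge to $\bm y$ on $[0,t]$. Lower
semicontinuity of $V$ yields~\eqref{eq:orbit}. Piecewise constant $\bm w$
follow by concatenation. The general case follows by approximation in
$L^1$ and lower semicontinuity.

\emph{Step 2: Estimate in all directions.} Put
$g(\nu)=\ell^*e^{-\ell_X\nu}$. For $\nu\le\Lambda$, we have
$g(\nu)\ge\ell_h$ and $\delta g(\nu)\ge A+\bar w$. Let $\calS$ be the set
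of all $(z,\mu)$ with $\mu<\Lambda$ such that
\begin{align}\label{eq:witness}
\nu+g(\nu)\|z-y\|\le\mu\quad\text{for some }(y,\nu)\in\calS^*.
\end{align}
Then $\calS^*\subseteq\calS\subseteq\calH$, because $g(\nu)\ge\ell_h$. We
show that $\calS$ is stable.

Take $(z_0,\mu_0)\in\calS$, a pair $(y_0,\nu_0)$ as
in~\eqref{eq:witness}, and a constant $w$. Put
$\bm\mu=\phi_w(\cdot,\mu_0)$. If $z_0=y_0$, then $(z_0,\mu_0)\in\calS^*$
and the stability of $\calS^*$ applies. Otherwise, consider on the open
set $\{(z,y)\,|\,z\ne y,\ h(z)>-\Lambda\}$ the inclusion
\begin{align*}
\dot z=v+X(z)w,\qquad\dot y=X(y)(w-w'),
\end{align*}
where $(v,w')$ ranges over all pairs with
\begin{align*}
v\in F(z),\quad N(w')\le\bar w,\quad
v+X(z)w'=-\delta\tfrac{z-y}{\|z-y\|}.
\end{align*}
Its values are nonempty by Assumption~\ref{ass:petrov}, and they are
compact and convex. It has closed graph and linear growth.
Lemma~\ref{lem:viab} gives a solution $(\bm z,\bm y)$ from $(z_0,y_0)$ on
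$[0,t^*)$, $t^*\le\infty$, generated by a measurable $\bm w'$. Note that
$\bm z$ solves~\eqref{eq:z}.

Set $\bm\nu(t)=\nu_0+t(N(w)+\bar w)$. By~\eqref{eq:orbit},
$V(\bm y)\le\bm\nu$. Moreover,
\begin{align*}
\dot z-\dot y=v+X(z)w'+(X(z)-X(y))(w-w').
\end{align*}
Thus $\bm r=\|\bm z-\bm y\|$ satisfies
$\dot{\bm r}\le-\delta+\ell_X\dot{\bm\nu}\bm r$ almost everywhere. The
weight $g$ cancels the last term:
\begin{align*}
\tfrac{d}{dt}\big(g(\bm\nu)\bm r\big)\le-\delta g(\bm\nu).
\end{align*}
Since $\dot{\bm\mu}\ge N(w)-A$, we find, as long as $\bm\nu\le\Lambda$,
\begin{align*}
\tfrac{d}{dt}\big(\bm\nu+g(\bm\nu)\bm r-\bm\mu\big)
\le\bar w+A-\delta g(\bm\nu)\le0.
\end{align*}
In particular, $\bm\nu$ cannot reach $\Lambda$ before $\bm\mu$ does.
Hence $(\bm y,\bm\nu)\in\calS^*$ and $(\bm z,\bm\mu)\in\calS$ on
$[0,t^*)$ as long as $\bm\mu<\Lambda$.

It remains to treat the case $t^*<\infty$, $\bm\mu(t^*)<\Lambda$. By
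linear growth, $(\bm z,\bm y)$ has a limit at $t^*$, which lies outside
the open set. As $h(\bm z(t^*))\ge-\bm\mu(t^*)>-\Lambda$, this forces
$\bm z(t^*)=\bm y(t^*)$. Lower semicontinuity gives
$(\bm z(t^*),\bm\mu(t^*))\in\calS^*$, and we continue with the stability
of $\calS^*$.

So $\calS$ is stable, and $\calS=\calS^*$ by maximality. Taking
$\nu=V(y)$ in~\eqref{eq:witness} gives $V(z)\le V(y)+\ell^*\|z-y\|$
whenever the right-hand side is less than $\Lambda$. Otherwise this
inequality is trivial. This proves (a).

\emph{Step 3: Remaining claims.} For (b), let $V(z)<\Lambda$ and fix $w$.
Stability gives a solution $\bm z$ from $z$ with
$V(\bm z(t))\le V(z)+t\rho(V(z),w)+o(t)$. Along some sequence
$t_i\downarrow0$, the quotients $(\bm z(t_i)-z)/t_i$ converge to a vector
$v\in F(z)+X(z)w=f(z,\calU)+X(z)w$. By (a),
$V(z+t_iv)=V(\bm z(t_i))+o(t_i)$. Hence
$\bar db^*(z;v)\ge-\rho(V(z),w)$.

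For (c), apply Lemma~\ref{lem:reg} with $\Delta=\ell^*r$. Choose $r$ and
$\eta$ so small that $\Delta$, $\omega(2\Delta)+\eta\ell_f$ and
$\eta\ell_X$ are at most $\eps$.

For (d), fix $w$ and consider the locally compact set
$\calS_b=\{(z,\mu)\,|\,-b(z)\le\mu<\Lambda\}\subseteq\calH$. Points with
$\mu>-b(z)$ are interior. If $\mu=-b(z)$, then
$\bar db(z;v)\ge-\rho(\mu,w)$ for some $v\in f(z,\calU)+X(z)w$, because
$\calU$ is compact and $\bar db(z;\cdot)$ is continuous. Thus
$(v,\rho(\mu,w))$ lies in the contingent cone of $\calS_b$.
Lemma~\ref{lem:viab}, applied to $(F(z)+X(z)w)\times\{\rho(\mu,w)\}$,
shows that $\calS_b$ is stable. Hence $\calS_b\subseteq\calS^*$, which
gives $b\le b^*$.
\end{proof}

Theorem~\ref{thm:max} provides a converse to the result of~\cite{WD}.
Take the law~\eqref{eq:WDlaw} and convex velocity sets. Under the
assumptions of the theorem, whenever any causal controller keeps the
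constraint from a given state, the function
$b^*(D(x;\bm p(t)))+\bm\lambda(t)$ certifies that state. By
Theorem~\ref{thm:exact}, this function is a time-varying CBF in the upper
sense wherever $b^*>-\Lambda$. Setting $w=0$ in (b) shows that $b^*$ has
the ascent rate $\alpha_p(-b^*)$ there, as a shiftable CBF does.

\begin{remark}
Assumption~\ref{ass:petrov} cannot be omitted. Let $\dot\xi=u\in[-1,1]$
and $\dot\theta=\theta$, with $D=(\xi-p,\theta)$, $h=-\|(\xi,\theta)\|$
and $\rho=|w|-\min\{\mu,1\}$. The set $\{\theta=0,\ |\xi|\le\mu<\Lambda\}$
is stable, as the feedback $u=-\operatorname{sat}(\xi)$ shows. Hence
$b^*(0,0)=0$. Every trajectory with $\theta\neq0$ diverges, so
$b^*(0,\theta)=-\Lambda$ for $\theta\ne0$.
\end{remark}

\subsection{The Fastest Tolerable Time-Variations}

For translations, the best rate law can be identified. No first-order
controllability is needed here.

\begin{assumption}\label{ass:periodic}
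The state is $x=(\xi,\theta)\in\R^k\times\R^{n-k}$, the set $\calU$ is
compact, and $\dot\xi=f_1(\theta,u)$, $\dot\theta=f_2(\theta,u)$ with $f$
being $2\pi$-periodic in each component of $\theta$. For some $\tau\ge1$,
every $\theta$ can be steered to every other one, modulo $2\pi$, in time
at most $\tau$.
\end{assumption}

Let $M\ge1$ be a bound on $\|f_1\|$. We take $D(x;p)=(\xi-p,\theta)$,
$\calP=\R^k$, $w=\dot p$, $\Lambda=\infty$ and
$h(x)=-\dist(\xi,\Omega)$, where $\Omega\subseteq\R^k$ is nonempty and
closed. Constraint~\eqref{eq:constraint} then asks $\xi$ to stay within
distance $\bm\lambda(t)$ of $\bm p(t)+\Omega$. The set $\Omega$ may be a
target or the complement of an inflated obstacle.

Let $\calR_T$ be the set of displacements $\bm\xi(T)-\bm\xi(0)$ of all
trajectories. It is compact by periodicity. Define
\begin{align*}
\calA&=\bigcap_{T>0}\tfrac1T\co\calR_T,\qquad
\sigma(\zeta)=\max_{v\in\calA}\zeta^Tv,\\
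\psi(w)&=\max_{\|\zeta\|=1}\{\zeta^Tw-\sigma(\zeta)\}.
\end{align*}
The function $\psi$ is the signed distance to $\calA$, negative in the
interior. The next lemma shows that $\calA$ is the set of long-run
average velocities. Its second part is a version of Burago's
argument~\cite{Burago}.

\begin{lemma}\label{lem:avg}
Let Assumption~\ref{ass:periodic} hold, and put $c=2(k+1)^2M\tau$.
\begin{enumerate}
\item[(i)] The set $\calA\subseteq M\bbB$ is nonempty, compact and
convex, and $\max_{e\in\calR_T}\dist(e/T,\calA)\to0$ as $T\to\infty$.
\item[(ii)] For all $T>0$, $v\in\calA$ and every initial state, some
trajectory satisfies $\|\bm\xi(T)-\bm\xi(0)-Tv\|\le c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $e_j\in\calR_{T_j}$ with $T_j\to\infty$, and fix $T>0$. Cut the
corresponding trajectories into pieces of duration $T$ and one shorter
remainder. This shows that every limit point of the bounded sequence
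$e_j/T_j$ lies in $\frac1T\co\calR_T$. As $T$ is arbitrary, it lies in
$\calA$. This gives nonemptiness and the limit. The other properties
follow from the definition.

(ii) By Carath\'eodory's theorem, $Tv$ is a convex combination
$\sum_{i=0}^k\gamma_ie_i$ with $e_i\in\calR_T$. Take a trajectory with
displacement $e_i$. Apply Lemma~\ref{lem:SW} to the normalized measures
on $[0,T]$ with densities $1$ and $\dot{\bm\xi}_j+M+1$, $j=1,\dots,k$.
This selects at most $k+1$ pieces of the trajectory, with total duration
$\gamma_iT$ and total displacement $\gamma_ie_i$.

Altogether, we obtain at most $(k+1)^2$ pieces with total duration $T$
and total displacement $Tv$. Run them one after another, steering
$\theta$ to the required initial value before each piece. This is
possible because $f$ is periodic and independent of $\xi$. The connecting
arcs take time at most $(k+1)^2\tau$ and change the displacement by at
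most $c/2$. Stopping the resulting trajectory at time $T$ changes it by
at most another $c/2$.
\end{proof}

\begin{theorem}\label{thm:fast}
Let Assumption~\ref{ass:periodic} hold, let $D$ and $h$ be as above, and
put $C=66(k+1)^2M^2\tau+3$.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1]$, there is a Lipschitz function $b$
with $h-C/\eps\le b\le h$ such that $B$ is a time-varying CBF on all of
$[0,t_f)\times\R^n$ for every variation with
\begin{align}\label{eq:fast}
\psi(\dot{\bm p}(t))+\eps\le\dot{\bm\lambda}(t),\quad
\bm\lambda(t)\ge C/\eps\qquad\forall t.
\end{align}
\item[(b)] Let $\Omega$ be bounded, $w\in\R^k$, $\gamma<\psi(w)$ and
$L>0$. There are a variation with $\dot{\bm p}\equiv w$,
$\dot{\bm\lambda}\equiv\gamma$, $\bm\lambda\ge L$ and a state $x_0$ with
$h(D(x_0;\bm p(0)))+\bm\lambda(0)\ge L$ such that every trajectory from
$x_0$ violates~\eqref{eq:constraint}.
\item[(c)] There is a system satisfying Assumption~\ref{ass:periodic}
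with $k=2$ for which the following holds with $\Omega=\{0\}$. For each
$\eps\in(0,\frac14]$, there is $w$ with $\psi(w)+\eps\le0$ such that no
trajectory satisfies~\eqref{eq:constraint} on $[0,\infty)$ for
$\bm p(t)=tw$ and a constant offset $\lambda<1/(32\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $T=3c/\eps$, $\mu_0=3MT$ and
\begin{align*}
\rho(\mu,w)=\psi(w)+\tfrac\eps3+M\min\{1,(\mu_0+1-\mu)^+\}.
\end{align*}
Since $|\psi(w)-\|w\||\le M$, we have $\rho>0$ for $\mu\le\mu_0$. Thus
$\rho$ is a rate law, and Assumption~\ref{ass:basic} holds with
$N=\|\cdot\|$ and $\ell_X=0$. We first show that its function $b^*$
satisfies
\begin{align}\label{eq:sandwich}
h-4MT\le b^*\le h.
\end{align}
The upper bound holds because $\calS^*\subseteq\calH$. For the lower
bound, Proposition~\ref{prop:kernel} requires a causal controller for
each triple $(x,0,4MT-h(x))$.

Let $o\in\Omega$ be a point nearest to the initial position, and put
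$\bm e=\bm p+o-\bm\xi$. It suffices to keep $\|\bm e\|\le\bm\lambda$. An
admissible offset starts above $\mu_0$ and increases whenever it is at
most $\mu_0$, so $\bm\lambda\ge\mu_0$ throughout. Integrating the rate law
gives, for $s\le t$ and $\|\zeta\|=1$,
\begin{multline}\label{eq:increment}
\zeta^T(\bm p(t)-\bm p(s))\\
\le\bm\lambda(t)-\bm\lambda(s)+(t-s)\big(\sigma(\zeta)-\tfrac\eps3\big).
\end{multline}

Write $e_i=\bm e(iT)$, $\lambda_i=\bm\lambda(iT)$ and
$r_i=\dist(e_i,T\calA)$. At time $iT$, choose $v_i\in\calA$ with
$\|e_i-Tv_i\|=r_i$. Until time $(i+1)T$, follow a trajectory from
Lemma~\ref{lem:avg}(ii) for $v_i$. This controller is causal. As
$\eps T/3=c$, inequality~\eqref{eq:increment} yields
\begin{align*}
\zeta^Te_{i+1}-T\sigma(\zeta)\le r_i+\lambda_{i+1}-\lambda_i.
\end{align*}
The distance $r_{i+1}$ is the positive part of the maximum of the
left-hand side over unit vectors $\zeta$. Hence
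$r_{i+1}\le(r_i+\lambda_{i+1}-\lambda_i)^+$. Since
$r_0\le\|e_0\|+MT=\lambda_0-\mu_0$ and $\lambda_{i+1}\ge\mu_0$, induction
gives $r_i\le\lambda_i-\mu_0$ for all $i$. For $t\in[iT,(i+1)T)$, we
use~\eqref{eq:increment} again, together with $\|\dot{\bm\xi}\|\le M$ and
$\sigma(\zeta)\le M$:
\begin{align*}
\|\bm e(t)\|&\le\|e_i\|+2MT+\bm\lambda(t)-\lambda_i\\
&\le r_i+3MT+\bm\lambda(t)-\lambda_i\le\bm\lambda(t).
\end{align*}
This proves~\eqref{eq:sandwich}.

As $h$ is $1$-Lipschitz, Lemma~\ref{lem:reg} applies with $r=1$,
$\Delta=4MT+1$ and $\eta=\eps/(3\ell_f)$. Note that
\begin{align*}
\mu_0+1+2\Delta=11MT+3\le C/\eps.
\end{align*}
The lemma therefore gives a Lipschitz $b$ with
$h-C/\eps\le h-8MT-1\le b\le h$ that supports a law bounded above by
\begin{align*}
\psi(w)+\tfrac{2\eps}3+M(C/\eps-\mu)^+.
\end{align*}
For a variation satisfying~\eqref{eq:fast}, we have $C/\eps+b(z)\le B$.
Identity~\eqref{eq:identity} now gives, at every $(t,x)$,
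\begin{align*}
\sup_udB(t,x;1,f(x,u))\ge\tfrac\eps3-M\,B(t,x)^+.
\end{align*}
Thus~\eqref{eq:cbf} holds with $\beta(s)=Ms$ for $s\ge0$ and
$\beta(s)=\frac\eps3\tanh s$ for $s<0$.

(b) Let $\Omega\subseteq R\bbB$, and choose a unit vector $\zeta$ with
$\zeta^Tw-\sigma(\zeta)=\psi(w)$. For a horizon $t_f=T$, take
$\bm p(t)=tw$ and $\bm\lambda(t)=|\gamma|T+R+L+\gamma t$, and start at
$\xi=-|\gamma|T\zeta$. The offset and the initial margin are at least
$L$. By Lemma~\ref{lem:avg}(i), uniformly over all trajectories,
\begin{align*}
\dist(\bm\xi(T)-Tw,\Omega)&\ge\zeta^T(Tw-\bm\xi(T))-R\\
&\ge|\gamma|T+\psi(w)T-R-o(T).
\end{align*}
For large $T$, this exceeds $|\gamma|T+R+L+\gamma T$. By continuity, the
constraint fails before time $T$.

(c) Consider
\begin{align*}
\dot\xi_1=\cos\theta,\qquad\dot\xi_2=\cos2\theta,\qquad
\dot\theta=u\in[-1,1].
\end{align*}
Holding $\theta$ constant shows that $\calA$ contains the triangle with
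vertices $(\pm1,1)$ and $(0,-1)$. The triangle contains the ball of
radius $\eps$ around $w=(0,1-\eps)$, so $\psi(w)\le-\eps$.

Suppose that $\|\bm\xi(t)-tw\|\le\lambda$ for all $t\ge0$, where we may
assume $\lambda>0$. Then $|\bm\xi_1|\le\lambda$, so every closed interval
of length $4\lambda$ contains a time with $|\cos\bm\theta|\le\frac12$.
During the following half time unit, $\bm\theta$ stays within $\pi/3$ of
$\pi/2+\pi\mathbb Z$, and therefore
$1-\dot{\bm\xi}_2=2\sin^2\bm\theta\ge\frac12$. Consequently, the integral
of $1-\dot{\bm\xi}_2\ge0$ over any interval of length $4\lambda+\frac12$
is at least $\frac14$. Its long-run mean equals $\eps$, so
$\eps\ge1/(16\lambda+2)$. This gives
$\lambda\ge(1-2\eps)/(16\eps)\ge1/(32\eps)$.
\end{proof}

Part (a) constructs $b$ instead of assuming it, and it uses the lower
Dini derivative and the original inputs. For a constant offset of at
least $C/\eps$, it admits every motion whose velocity stays at depth
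$\eps$ inside $\calA$. Parts (b) and (c) quantify over all trajectories.
They therefore also limit designs that add time to the state and know the
variation in advance.

\subsection{Decoupled Design}

If $b$ is already available, it suffices to verify the time-invariant
inequality~\eqref{eq:support}. For differentiable $b$ and $X=X(z)$, it
reads, for $\mu\in[0,\Lambda)$,
\begin{align*}
\rho(\mu,w)\ge\sup_{b(z)=-\mu}\ \inf_{u\in\calU}
\big\{-\nabla b(z)^T(f(z,u)+X(z)w)\big\}.
\end{align*}
The right-hand side is convex in $w$, so a polytope of velocities can be
checked at its vertices. If instead the environment prescribes the law,
Theorem~\ref{thm:max} identifies, under its assumptions, the function
that a synthesis method should approximate. If the motion can be planned
and Assumption~\ref{ass:periodic} holds, then~\eqref{eq:fast} can serve
as the planning constraint. We do not address the numerical computation
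of $b^*$, and we have not optimized the constant $C$.

\section{Examples}

We revisit systems from~\cite[Sec.~IV]{WD}. All bounds derived below are
analytic.

\subsection{Waypoint Tracking with Integrators}

Let $\dot x=u\in\calU=[-1,1]^n$, $D=x-p$ and $b(x)=-\|x\|$, and let $\psi$
be the signed distance to $\calU$. The left-hand side
of~\eqref{eq:support} is at least $-\psi(w)$ for $z\ne0$. For $z=0$, it
equals $-\dist(w,\calU)\ge-\psi(w)-1$. Hence $b$ supports
$\rho=\psi(w)+(1-4\mu)^+$. By Theorem~\ref{thm:exact}, a ball of radius
$0.25$ may move with any velocity in $[-1,1]^n$. The bound obtained
in~\cite{WD} for the same function and radius is
$\|\dot{\bm p}\|\le0.76$.

For $\ddot x=u\in[-7.5,7.5]^n$, the map $D=(x-p_1,\dot x-p_2)$ satisfies
Definition~\ref{def:equiv} with $a(p)=(p_2,0)$ and $w=\ddot p_1$. The
drift is needed here. The relative dynamics are $\dot z_1=z_2$ and
$\dot z_2=u-w$. Let $b(z)=-\max\{\|z_1\|,\|z_1+z_2\|\}$ and $\mu=-b(z)$.
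Then $\|z_2\|\le2\mu$, and $\|z_1+sz_2\|\le\mu$ for $s\in[0,1]$. Choosing
$u$ as the projection of $w-z_2$ onto $7.5\,\bbB$ shows that $b$ supports
\begin{align*}
\rho(\mu,w)=(\|w\|+2\mu-7.5)^+.
\end{align*}
Radius $0.4$ thus allows $\|\ddot{\bm p}_1\|\le6.7$ at any speed. The
design in~\cite{WD} requires
$\|\dot{\bm p}_1\|+\|\ddot{\bm p}_1\|\le0.75$, although it also enforces a
velocity limit that we have left out.

\subsection{A Unicycle in a Current}

Add a constant current $v_c\in\R^2$ to the unicycle of~\cite{WD}:
\begin{align*}
\dot\xi=u_1(\cos\theta,\sin\theta)+v_c,\qquad\dot\theta=u_2,
\end{align*}
with $u\in[1,2]\times[-0.9,0.9]$. The velocity sets are convex. For
translations and $N=\|\cdot\|$, Assumption~\ref{ass:petrov} holds with
$\delta=0.9$ and $\bar w=1.9+\|v_c\|$. Theorem~\ref{thm:max} therefore
applies to every Lipschitz constraint, including nonconvex obstacles.

Assumption~\ref{ass:periodic} holds as well, and $\calA=v_c+2\bbB$. For
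offsets of at least $C/\eps$, condition~\eqref{eq:fast} becomes
\begin{align*}
\|\dot{\bm p}-v_c\|-\dot{\bm\lambda}\le2-\eps.
\end{align*}
To compare this with~\eqref{eq:WD}, consider a constant offset and a
nonempty safe set that is bounded in $\xi$. By Lemmas~\ref{lem:viab}
and~\ref{lem:avg}(i), any constant velocity for which $B$ is a
time-varying CBF on $[0,\infty)$ lies in $\calA$. As~\eqref{eq:WD}
depends only on $\|\dot{\bm p}\|$, it allows at most the speed
$2-\|v_c\|$, whichever $b$ is used. Theorem~\ref{thm:fast} allows
$2+\|v_c\|-\eps$ downstream. The ratio of these speeds is unbounded as
$\|v_c\|\uparrow2$. For $\|v_c\|>2$, no trajectory has bounded position,
so no time-invariant CBF with such a safe set exists.
Theorem~\ref{thm:fast} still yields decoupled time-varying CBFs.

\section{Conclusion}

We replaced the sufficient rate bound for decoupled time-varying CBFs by
an exact condition. Under Assumptions~\ref{ass:basic}
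and~\ref{ass:petrov} and for bounded offsets, the decoupled form with one
Lipschitz function captures every state that a causal controller can keep
safe. Under Assumption~\ref{ass:periodic}, it approaches the fastest
rates at which a bounded distance constraint can be followed at all, with
an offset of optimal order in the worst case. The limiting rates for
noncommutative symmetries and the treatment of several independently
moving constraints remain to be studied.

\end{document}
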